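\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\minimise}{minimise}

\title{A short convergence proof for an adaptive exact penalty method\\ in nonsmooth optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short direct proof is given of Dolgopolik's theorem that limit points of the boosted steering exact penalty DCA are
approximately critical for a nonsmooth optimal control problem with DC (Difference-of-Convex functions) data. The proof
passes to the limit in one inequality, using dominated convergence and weak compactness of balls in $L^2$. A supplement
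based on the minimax theorem shows that the differentiability hypothesis of the theorem can be dropped.
\end{abstract}

\section{Introduction}

Many nonsmooth optimal control problems have a cost, dynamics, and constraints that are differences of convex functions.
The basic local search method for DC problems is the DCA (see Pham Dinh and Le Thi~\cite{PhamLeThi}). Versions with line
search were studied by Arag\'on Artacho and Vuong~\cite{AragonVuong} and by Ferreira et al.~\cite{FSS,FMSS}.
Dolgopolik~\cite{Dolg} combined the nonmonotone line search of Ref.~\cite{FSS} with the steering penalty rules of Byrd et
al.~\cite{BNW} (see also Ref.~\cite{DolgFinite}) into a method for optimal control problems, called B-STEP-DCA. His main
result~\cite[Thm.~4]{Dolg} says that its limit points are critical up to the accuracy with which the convex subproblems
are solved.

The proof in Ref.~\cite{Dolg} consists of a descent lemma and five further steps. Limits of subgradients are extracted
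by a weak compactness criterion in $L^1$ and the Eberlein--\v{S}mulian theorem. They are identified by Mazur's lemma, with
simultaneous convex combinations of subgradients, states, and controls, while the endpoint terms are treated separately.
Two limit relations for the convex majorants are then established. Finally, a summation over blocks of iterations leads
to a contradiction with a lower bound for the penalty function. We know of no other proof of this theorem.

Short arguments are known in neighbouring settings. Razaviyayn, Hong, and Luo~\cite[Thm.~1]{RHL} treat exact minimisation
of finite dimensional majorants that depend continuously on the current point. Khanh et al.~\cite[Thm.~3.5]{Khanh} treat
an inexact DCA in Hilbert space with a strongly convex DC component and errors tending to zero. Neither result covers
B-STEP-DCA, which is nonmonotone, allows persistent errors, and has subgradients inside nonlinear penalty terms.

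Our aim is to prove the theorem in full by an argument of comparable length. Two observations shorten the work. First,
the value of the penalty function at a limit point is a lower bound, up to explicit errors, for the majorant of
\emph{every} late iteration. So only one limit of majorants is needed, and the argument by contradiction and the lower
bound for the penalty function disappear. Second, once the endpoints are regarded as an atom of the time measure, all
limiting subgradients are identified at once by the fact that a weak limit of nonnegative functions is nonnegative.

The first observation adapts the chain of inequalities in the proof of~\cite[Thm.~1]{RHL}. Passing to a weak limit in the
subgradient inequality is a standard device, used for instance in Ref.~\cite{Khanh}. From Ref.~\cite{Dolg} we keep the
choice of the weak limit of subgradients as the certificate of criticality, and the way differentiability is used. No
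result of these papers is invoked in the proofs.

Sections~\ref{sect:Problem}--\ref{sect:Method} set out the problem, the notion of criticality, and the method. The
theorem is proved in Subsection~\ref{subsect:Main}. Subsection~\ref{subsect:Nonsmooth}, which that proof does not need,
removes the differentiability hypothesis; this extension appears to be new.

\section{Problem formulation}
\label{sect:Problem}

Put $X = W^{1,\infty}([0,T];\mathbb{R}^n) \times L^{\infty}([0,T];\mathbb{R}^m)$ and
$Y = W^{1,1}([0,T];\mathbb{R}^n) \times L^1([0,T];\mathbb{R}^m)$. Let $X_0 \subseteq X$ be convex and closed in the
topology induced by $Y$. The problem studied in Ref.~\cite{Dolg} is
\begin{equation} \tag{$\mathcal{P}$}
\begin{aligned}
  &\minimise_{z = (x,u) \in X_0} \enspace J(z) = \int_0^T F_0(x(t),u(t),t)\,dt + f_0(x(0),x(T))
  \\
  &\text{subject to} \enspace \dot{x}(t) = F(x(t),u(t),t), \quad \Xi_s(x(t),u(t),t) \le 0 \ \ (s \in \mathcal{M})
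  \quad \text{for a.e. } t,
  \\
  &\phantom{\text{subject to}} \enspace f_i(x(0),x(T)) \le 0 \ \ (i \in \mathcal{I}), \quad
  f_i(x(0),x(T)) = 0 \ \ (i \in \mathcal{E}),
\end{aligned}
\end{equation}
where $F = (F_1,\ldots,F_n)$ and the index sets are finite. The data come with decompositions
\[
  F_i = G_i - H_i \quad (0 \le i \le n), \qquad \Xi_s = p_s - q_s, \qquad f_i = g_i - h_i,
\]
in which $g_i$ and $h_i$ are finite convex functions on $\mathbb{R}^{2n}$. The following part
of~\cite[Assumption~1]{Dolg} is in force throughout.

\begin{assumption} \label{as:Data}
The functions $G_i$, $H_i$, $p_s$, $q_s$ are measurable in $t$, and finite and convex in $(x,u)$ for a.e. $t$. They are
bounded on bounded sets of $(x,u)$, uniformly for a.e. $t$.
\end{assumption}

Their subgradients in $(x,u)$ are then bounded in the same sense, because a subgradient $v \ne 0$ of a convex function
$f$ at $\xi$ satisfies $|v| \le f(\xi + v/|v|) - f(\xi)$.

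\section{Optimality conditions}
\label{sect:Optimality}

The method uses the penalty function $\Phi_c = J + c\varphi$, $c > 0$, where, with arguments omitted,
\[
  \varphi(z) = \sum_{i=1}^n \int_0^T |\dot{x}^{(i)} - F_i|\,dt + \sum_{s \in \mathcal{M}} \int_0^T \max\{0,\Xi_s\}\,dt
  + \sum_{i \in \mathcal{I}} \max\{0,f_i\} + \sum_{i \in \mathcal{E}} |f_i|.
\]
Let us write all terms in one form. Let $\Omega = [0,T] \cup \{e\}$, and let $\mu$ be Lebesgue measure on $[0,T]$ plus a
unit mass at the extra point $e$. We regard $z = (x,u) \in X$ as a map $\Omega \to \mathbb{R}^d$ by setting
\[
  z(t) = (x(t),u(t)), \qquad z(e) = (x(0),x(T)).
\]
Here $d = \max\{n+m,2n\}$, and the shorter vector is padded with zero coordinates on which the data do not depend.

Put $(A_0,b_0) = (G_0,H_0)$ on $[0,T]$ and $(A_0,b_0) = (g_0,h_0)$ at $e$. Number the terms of $\varphi$ by
$j = 1,\ldots,N$. Each is a maximum of two differences $A_i - b_i$, listed below and extended by zero to the rest of
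$\Omega$:
\[
\begin{array}{c|c|c|c}
  \text{term} & \text{defined on} & (A_{2j-1},\ b_{2j-1}) & (A_{2j},\ b_{2j}) \\ \hline
  |\dot{x}^{(i)} - F_i| & [0,T] & (\dot{x}^{(i)} + H_i,\ G_i) & (-\dot{x}^{(i)} + G_i,\ H_i) \\
  \max\{0,\Xi_s\} & [0,T] & (p_s,\ q_s) & (0,\ 0) \\
  \max\{0,f_i\} & \{e\} & (g_i,\ h_i) & (0,\ 0) \\
  |f_i| & \{e\} & (g_i,\ h_i) & (h_i,\ g_i)
\end{array}
\]
Let $A(z)$ and $b(z)$ be the maps $\Omega \to \mathbb{R}^{2N+1}$ obtained by evaluating these functions along $z$. The
notation $b(\zeta)(\omega) = b(\zeta(\omega),\omega)$ makes sense for every bounded measurable
$\zeta \colon \Omega \to \mathbb{R}^d$, including constants. Then
\begin{equation} \label{eq:Phi}
  \Phi_c(z) = P_c\big(A(z) - b(z)\big), \qquad
  P_c(r) := \int_\Omega \Big( r_0 + c \sum_{j=1}^N \max\{r_{2j-1}, r_{2j}\} \Big)\,d\mu.
\end{equation}
The functional $P_c$ is continuous on $L^1(\mu)$ and nondecreasing in each component.

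A \emph{collection of subgradients} at $w \in X$ is a measurable matrix function $V$ whose rows $V_0,\ldots,V_{2N}$
satisfy $V_i(\omega) \in \partial b_i(\cdot,\omega)(w(\omega))$ for $\mu$-a.e. $\omega$. It defines the convex majorant
\[
  M_c(z;w,V) = P_c\big( A(z) - b(w) - V(z - w) \big).
\]
The subgradient inequality and the monotonicity of $P_c$ give
\begin{equation} \label{eq:Majorant}
  M_c(z;w,V) \ge \Phi_c(z) \quad \forall z \in X, \qquad M_c(w;w,V) = \Phi_c(w).
\end{equation}
The function $Q_c(z;w;V)$ of Ref.~\cite{Dolg} equals $M_c(z;w,V) + \int_\Omega (b_0(w) - \langle V_0,w \rangle)\,d\mu$.
The added term does not depend on $z$, so $Q_c$ and $M_c$ have the same $\varepsilon$-minimisers, and
\cite[Defs.~1 and~2]{Dolg} take the following form.

\begin{definition}
Let $\varepsilon \ge 0$. A point $z_* \in X_0$ is a \emph{generalised $\varepsilon$-critical point} for the parameter $c$
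if some collection of subgradients $V$ at $z_*$ satisfies
\begin{equation} \label{eq:Critical}
  \Phi_c(z_*) \le M_c(z;z_*,V) + \varepsilon \quad \forall z \in X_0.
\end{equation}
It is \emph{$\varepsilon$-critical} if it is feasible for $(\mathcal{P})$ and one collection $V$ satisfies
\eqref{eq:Critical} for all sufficiently large $c$.
\end{definition}

\section{Boosted steering exact penalty DCA}
\label{sect:Method}

Given $z_k = (x_k,u_k) \in X_0$ and $c_k > 0$, an iteration of B-STEP-DCA~\cite[Algorithmic Pattern~1]{Dolg} selects a
collection of subgradients $V^k$ at $z_k$. It minimises $M_c(\cdot;z_k,V^k)$ over $X_0$ with accuracy $\varepsilon_k$,
starting with $c = c_k$ and raising $c$ until the steering tests are passed. Denote the final parameter by $c_{k+1}$ and
the final approximate minimiser by $y_k$. A line search with tolerance $\nu_k > 0$ then produces
$z_{k+1} = y_k + \alpha_k (y_k - z_k)$.

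Write $M_k = M_{c_{k+1}}(\cdot;z_k,V^k)$. We use only the following three requirements. Each belongs to the specification
of the method in Ref.~\cite{Dolg}, at the place indicated.
\begin{itemize}
\item[\textbf{(M1)}] Either $c_{k+1} = c_k$ or $c_{k+1} \ge c_k + \varkappa$, for a fixed $\varkappa > 0$
(Assumption~5 there).

\item[\textbf{(M2)}] $M_k(y_k) \le \inf_{X_0} M_k + \varepsilon_k$ and $M_k(y_k) \le M_k(z_k)$ (Steps~1--4 and
Assumption~2).

\item[\textbf{(M3)}] $z_{k+1} \in X_0$ and $\Phi_{c_{k+1}}(z_{k+1}) \le \Phi_{c_{k+1}}(y_k) + \nu_k$ (Assumption~3, and
the test of Step~5 with its nonpositive quadratic term dropped).
\end{itemize}

\section{Convergence analysis}

We say that functions on $\Omega$ converge \emph{boundedly} if they are uniformly essentially bounded and converge
$\mu$-a.e. By dominated convergence they then converge in $L^1(\mu)$ and in $L^2(\mu)$.

\subsection{Convergence to critical points}
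\label{subsect:Main}

\begin{theorem}[{Dolgopolik~\cite[Thm.~4]{Dolg}}] \label{th:Main}
Let $\{z_k\}$ be generated by B-STEP-DCA, or by any method satisfying \textup{(M1)--(M3)}. Suppose that:
\begin{enumerate}
\item $\{c_k\}$ and $\{\varepsilon_k\}$ are bounded;
\item $\sum_k \nu_k < +\infty$;
\item $\{u_k\}$ is bounded in $L^\infty([0,T];\mathbb{R}^m)$;
\item $G_i$, $H_i$ $(1 \le i \le n)$ and $q_s$ $(s \in \mathcal{M})$ are continuously differentiable in $(x,u)$ for
a.e.~$t$.
\end{enumerate}
Put $\varepsilon^* = \limsup_k \varepsilon_k$ and $c = \lim_k c_k$. Then every limit point $z_* \in X$ of $\{z_k\}$ in the
topology of $Y$ is a generalised $\varepsilon^*$-critical point for the parameter $c$. If $z_*$ is feasible, it is
$\varepsilon^*$-critical.
\end{theorem}

\begin{proof}
By (M1) we may discard finitely many iterations and assume that $c_k \equiv c$. Let $z_k \to z_*$ in $Y$ along an infinite
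set $K \subseteq \mathbb{N}$, so that $z_* \in X_0$. All limits below are taken along $K$.

The states $x_k$ converge uniformly, and the controls are uniformly bounded and converge in $L^1$. After thinning $K$, we
thus have $z_k \to z_*$ boundedly on $\Omega$. By Assumption~\ref{as:Data}, $b(z_k) \to b(z_*)$ boundedly and, since
$\dot{x}_k \to \dot{x}_*$ in $L^1$, also $A(z_k) \to A(z_*)$ in $L^1(\mu)$. Hence $\Phi_c(z_k) \to \Phi_c(z_*)$. The $V^k$,
$k \in K$, are uniformly bounded, so after a second thinning $V^k \rightharpoonup V$ weakly in $L^2(\mu)$. Write the
linearisation of $b$ at $z_k$ as
\begin{equation} \label{eq:Tangent}
  b(z_k) + V^k(\zeta - z_k) = \beta^k + V^k(\zeta - z_*),
\end{equation}
where $\beta^k := b(z_k) + V^k(z_* - z_k) \to b(z_*)$ boundedly.

\textbf{1. A lower bound for all majorants.} By (M3), \eqref{eq:Majorant}, and (M2), every $k \in \mathbb{N}$ satisfies
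\[
  \Phi_c(z_{k+1}) \le M_k(y_k) + \nu_k \le \Phi_c(z_k) + \nu_k.
\]
Hence $\Phi_c(z_l) \le M_k(y_k) + \sum_{j \ge k} \nu_j$ for all $l > k$. Letting $l \to \infty$ in $K$ and using (M2) again,
we get
\begin{equation} \label{eq:Key}
  \Phi_c(z_*) \le M_k(z) + \varepsilon_k + \sum_{j \ge k} \nu_j \qquad \forall z \in X_0, \quad \forall k.
\end{equation}

\textbf{2. The limit $V$ is a collection of subgradients at $z_*$.} For fixed $\xi \in \mathbb{Q}^d$ the functions
$b(\xi) - \beta^k - V^k(\xi - z_*)$ are componentwise nonnegative, by \eqref{eq:Tangent} and the subgradient inequality.
So is their weak limit in $L^2(\mu)$, as one sees by integrating over measurable sets. Thus
\[
  b(\xi) \ge b(z_*) + V(\xi - z_*) \quad \mu\text{-a.e.}
\]
Outside one null set this holds for all $\xi \in \mathbb{Q}^d$, and then for all $\xi \in \mathbb{R}^d$ by continuity.

\textbf{3. Passage to the limit.} Fix $z \in X_0$. By \eqref{eq:Tangent},
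\[
  M_k(z) = P_c\big( A(z) - \beta^k - V^k(z - z_*) \big).
\]
Component $0$ of the argument converges weakly, and it enters $P_c$ linearly. The components $i \ge 1$ converge in
$L^1(\mu)$, because $V^k_i \to V_i$ boundedly. Indeed, at the atom $e$ weak convergence is ordinary convergence, and for
a.e. $t \in [0,T]$ hypothesis~4 and step~2 give
$V^k_i(t) = \nabla b_i(z_k(t),t) \to \nabla b_i(z_*(t),t) = V_i(t)$. Therefore $M_k(z) \to M_c(z;z_*,V)$, and
\eqref{eq:Key} yields \eqref{eq:Critical} with $\varepsilon = \varepsilon^*$.

\textbf{4. The feasible case.} If $\varphi(z_*) = 0$, the left side of \eqref{eq:Critical} does not depend on $c$. The
right side is affine in $c$ with slope at least $\varphi(z) \ge 0$. So \eqref{eq:Critical} persists, with the same
collection, for every larger parameter.
\end{proof}

\begin{remark}
The standing assumption of Ref.~\cite{Dolg} that $\Phi_{c_0}$ is bounded below on $X_0$ was not used. It helps to ensure
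that the iterates exist, but it plays no part once they are given.
\end{remark}

\subsection{The fully nonsmooth case}
\label{subsect:Nonsmooth}

Hypothesis~4 was used only in step~3, where the maxima in $P_c$ obstruct weak convergence. It is a real restriction: it
fails for the state constraint in the numerical example of Ref.~\cite{Dolg}. To remove it, we replace the maxima by
multipliers and take weak limits of the \emph{products} of multipliers and subgradients. Treating such products as new
variables is a classical device of generalised linear programming (see Dantzig~\cite[Ch.~22]{Dantzig}).

We need the following case of Fan's minimax theorem~\cite[Thm.~2]{Fan}. Let $C$ be a nonempty convex subset of a vector
space, and $\Lambda$ a nonempty weakly compact convex subset of a Hilbert space. If
$L \colon C \times \Lambda \to \mathbb{R}$ is convex in the first variable, and affine and weakly continuous in the second,
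then $\inf_C \max_\Lambda L = \max_\Lambda \inf_C L$.

\begin{theorem} \label{th:Nonsmooth}
Theorem~\ref{th:Main} holds without hypothesis~4.
\end{theorem}

\begin{proof}
We keep the preceding proof and replace step~3. The set
\[
  \Lambda = \big\{ \lambda \in L^2(\mu;\mathbb{R}^{2N+1}) \bigm| \lambda \ge 0, \ \lambda_0 = 1, \
  \lambda_{2j-1} + \lambda_{2j} = c \ \ (1 \le j \le N) \big\}
\]
is bounded, closed, and convex, hence weakly compact. By \eqref{eq:Phi},
$P_c(r) = \max_{\lambda \in \Lambda} \int_\Omega \langle \lambda,r \rangle\,d\mu$ for $r \in L^2(\mu)$. Thus
$M_k(z) = \max_{\lambda \in \Lambda} L_k(z,\lambda)$, where
\[
  L_k(z,\lambda) = \int_\Omega \big\langle \lambda, \ A(z) - \beta^k - V^k(z - z_*) \big\rangle\,d\mu
\]
is convex in $z$ and is a continuous linear function of $\lambda$. By \eqref{eq:Key} and the minimax theorem, there is
$\lambda^k \in \Lambda$ with
\begin{equation} \label{eq:KeyDual}
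  \Phi_c(z_*) \le L_k(z,\lambda^k) + \varepsilon_k + \sum_{j \ge k} \nu_j \qquad \forall z \in X_0.
\end{equation}
Thin $K$ so that $\lambda^k \rightharpoonup \lambda \in \Lambda$ and $\lambda^k_i V^k_i \rightharpoonup \eta_i$ in $L^2(\mu)$
for every $i$. Since the $\lambda^k$ are uniformly bounded and $\beta^k \to b(z_*)$ in $L^2(\mu)$, we also have
$\lambda^k_i \beta^k_i \rightharpoonup \lambda_i b_i(z_*)$.

Now repeat step~2 with the $i$-th component multiplied by $\lambda^k_i \ge 0$. Outside one null set this gives
\[
  \lambda_i \big( b_i(\xi) - b_i(z_*) \big) \ge \langle \eta_i, \xi - z_* \rangle \qquad \forall \xi \in \mathbb{R}^d.
\]
So $\eta_i = 0$ where $\lambda_i = 0$, and $\eta_i/\lambda_i$ is a subgradient of $b_i$ at $z_*$ where $\lambda_i > 0$.
Define $W_i = \eta_i/\lambda_i$ where $\lambda_i > 0$, and $W_i = V_i$ elsewhere. Then $W$ is a collection of subgradients
at $z_*$, and $\eta_i = \lambda_i W_i$. Consequently, for every $z \in X_0$,
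\[
  L_k(z,\lambda^k) \to \int_\Omega \big\langle \lambda, \ A(z) - b(z_*) - W(z - z_*) \big\rangle\,d\mu \le M_c(z;z_*,W).
\]
Passing to the limit in \eqref{eq:KeyDual} gives \eqref{eq:Critical} with the collection $W$ and
$\varepsilon = \varepsilon^*$.
\end{proof}

\begin{remark}
The unweighted limit $V$ would not do here. Take $n = m = T = 1$, $c = 2$, and let $X_0$ consist of the pairs $(0,u)$ with
$u$ a constant in $[-1,1]$. Let $G_0 = u$, $\mathcal{M} = \{1\}$, $q_1 = |u|$, and let all other functions in the
decompositions vanish. At $z_k = 0$ choose the subgradient $(0,r_k(t))$ of $q_1$, where
$r_k(t) = \operatorname{sign} \sin(2^{k+1} \pi t)$. Then $M_k(0,u) = u + |u|$, so the sequence $z_k = y_k = 0$ satisfies
(M1)--(M3) for any tolerances. The weak limit of $r_k$ is $0$, and the corresponding majorant $u$ is not minimised at $0$.
The multipliers of the constraint are $1 + r_k$. They lead to the subgradient $(0,1)$, whose majorant $|u|$ is minimised
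at $0$.
\end{remark}

\section{Conclusions}

The criticality of limit points of B-STEP-DCA follows from inequality~\eqref{eq:Key} and one weak limit in $L^2$. The
argument depends only on (M1)--(M3), so it applies to other penalty updates and line searches with these properties. With
multipliers it also covers nondifferentiable dynamics and state constraints. We have considered the $L^1$ penalty term,
for which the theorem is stated in Ref.~\cite{Dolg}. The results of that paper on the correctness of the inner loops, on
trajectories, and on the infeasibility measure have not been revisited.

\end{document}
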